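# A SHORT PROOF OF KELLEY'S CONVERGENCE THEOREM FOR THE NELDER-MEAD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley showed that if a sequence of simplices with decreasing average function values eventually passes his sufficient decrease test, and the product of simplex size and simplex condition tends to zero, then its accumulation points are critical. The objective is assumed continuously differentiable, with a gradient that is uniformly Lipschitz on the simplices. We prove this without auxiliary lemmas, using Rolle's theorem and one passage to the limit in the test. One extra term gives his theorem for smooth functions with small perturbations. We also show that the hypothesis on the simplex condition cannot be dropped, even for Nelder-Mead iterates on a twice continuously differentiable function.

**Key words.** Nelder-Mead algorithm, simplex gradient, sufficient decrease, Rolle's theorem

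**AMS subject classifications.** 65K05, 90C30, 90C56

## 1. Introduction.

This note concerns the Nelder-Mead method [10] for the problem

$$\min_{x\in R^N} f(x). \tag{1.1}$$

The state of the method is a simplex whose vertices are labeled so that

$$f(x_1)\le f(x_2)\le\dots\le f(x_{N+1}). \tag{1.2}$$

With $\overline x=(x_1+\dots+x_N)/N$, each iteration first evaluates $f$ at the reflected point $2\overline x-x_{N+1}$. If that value is at least $f(x_{N+1})$, the *inside contraction* $(\overline x+x_{N+1})/2$ is tried, and it replaces $x_{N+1}$ if its value is smaller than $f(x_{N+1})$. We will not need the other rules, which can be found in [7]. Every step other than a shrink lowers the average of $f$ over the vertices.

McKinnon [9] found smooth, strictly convex functions on which the simplices collapse to a noncritical point. Kelley [3] introduced a test to detect such behavior. He proved that, under hypotheses on smoothness and on the shape of the simplices, an iteration that eventually always passes the test can accumulate only at critical points. Other convergence results, for modified or restricted methods, are in [6], [11], and the survey [8].

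The proofs in [3], which are also the ones in [4], are the simplest earlier proofs we know. They have four parts:

- A lemma based on Taylor's theorem bounds the error in the simplex gradient.
- The smooth theorem is proved by showing that the whole sequence of simplex gradients tends to zero, which requires the averages to be bounded below.
- A second lemma splits the simplex gradient of a perturbed function into two terms and estimates each.
- The perturbed theorem is deduced from that lemma.

We replace the Taylor expansion by Rolle's theorem and omit the second lemma. We also omit the statement about the whole sequence of simplex gradients. The reason is that, near a noncritical point, a single passed test would take the average below the value at that point, and the average could never return.

The original argument is already short, and our gain is one of economy rather than a new mechanism. In particular, inequality (3.2) below is Kelley's first lemma up to a constant (see also [2, Chapter 2]). We prove it directly but have not found a way to avoid it. Both of our tools are classical: the mean value theorem is applied along search directions in the analysis of direct search [5], and monotonicity is used at an accumulation point in the analysis of line searches [1, § 1.2].

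In § 2 we fix notation. In § 3 we prove Theorems 3.1 and 3.2 of [3], keeping their numbers. In § 4, which the proofs do not use, we give examples concerning the hypotheses.

## 2. Notation.

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. For a simplex $S$ with vertices $x_1,\dots,x_{N+1}$, let

$$v_j=x_{j+1}-x_1,\qquad V=(v_1,\dots,v_N),\qquad \sigma=\max_j\|v_j\|,\qquad \underline f=\frac1{N+1}\sum_{j=1}^{N+1}f(x_j).$$

When $V$ is nonsingular, let $\kappa=\|V\|\,\|V^{-1}\|$. Note that $\kappa\ge1$ and $\sigma\le\|V\|$.

DEFINITION 2.1. *If $V$ is nonsingular, the* simplex gradient *of $f$ on $S$ is the unique vector $D$ such that*

$$v_j^TD=f(x_{j+1})-f(x_1),\qquad 1\le j\le N. \tag{2.1}$$

For a sequence of simplices $S^k$ we write $x_j^k$, $V^k$, $\sigma_k$, $\kappa_k$, $\underline f^k$, and $D^k$. The sequence need not come from the Nelder-Mead method. We ask only the following.

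ASSUMPTION 2.1. *For every $k$, $V^k$ is nonsingular and $\underline f^{k+1}\le\underline f^k$.*

This is no stronger than the standing assumption in [3], where the decrease is strict and the nonsingularity of every $V^k$ is needed to define $D^k$.

We call $x^*$ an *accumulation point* of the simplices if $\operatorname{dist}(x^*,S^k)\to0$ along a subsequence. If $\kappa_k\sigma_k\to0$, then $\sigma_k\to0$, so all the vertices tend to $x^*$ along that subsequence.

For objectives of the form

$$f=g+\phi, \tag{2.2}$$

with $g$ smooth, we measure the perturbation by

$$\eta_k=\max_j|\phi(x_j^k)|\le\sup_{S^k}|\phi|.$$

## 3. Sufficient Decrease.

Fix $\alpha>0$. Kelley's test is passed at iteration $k$ if

$$\underline f^{k+1}<\underline f^k-\alpha\|D^k\|^2. \tag{3.1}$$

### 3.1. Convergence Results.

We begin with the smooth case. Continuous differentiability near $x^*$ is part of what "smooth" means in [3]; see § 4.2.

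THEOREM 3.1. *Let Assumption 2.1 hold, and let $\nabla f$ exist and be Lipschitz continuous on each $S^k$, with a constant $L$ independent of $k$. Suppose that (3.1) holds for all large $k$ and that $\kappa_k\sigma_k\to0$. If $x^*$ is an accumulation point of the simplices and $f$ is continuously differentiable near $x^*$, then $\nabla f(x^*)=0$.*

*Proof.* Fix $k$ and suppress it. By (2.1), $f(x)-D^Tx$ has the same value at every vertex, so Rolle's theorem gives a point $\xi_j$ on the edge $[x_1,x_{j+1}]$ with $v_j^TD=v_j^T\nabla f(\xi_j)$. The $j$th entry of $V^T(D-\nabla f(x_1))$ is therefore $v_j^T(\nabla f(\xi_j)-\nabla f(x_1))$, which has modulus at most $\|V\|L\sigma$. Multiplying by $V^{-T}$ gives

$$\|D-\nabla f(x_1)\|\le\sqrt N\,L\,\kappa\sigma. \tag{3.2}$$

Now let $k\to\infty$ along a subsequence on which the vertices tend to $x^*$. Then $\underline f^k\to f(x^*)$ and, by (3.2), $D^k\to\nabla f(x^*)$. Since the averages never increase, none of them is below $f(x^*)$. Hence

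$$f(x^*)\le\underline f^{k+1}<\underline f^k-\alpha\|D^k\|^2\longrightarrow f(x^*)-\alpha\|\nabla f(x^*)\|^2, \tag{3.3}$$

and so $\nabla f(x^*)=0$. □

A perturbation adds one term to this proof.

THEOREM 3.2. *Let $f$ satisfy (2.2), let Assumption 2.1 hold, and let $\nabla g$ exist and be Lipschitz continuous on each $S^k$, with a constant $L$ independent of $k$. Suppose that (3.1) holds for all large $k$ and that*

$$\epsilon_k=\kappa_k\left(\sigma_k+\frac{\eta_k}{\sigma_k}\right)\to0. \tag{3.4}$$

*If $x^*$ is an accumulation point of the simplices and $g$ is continuously differentiable near $x^*$, then $\nabla g(x^*)=0$.*

*Proof.* By (2.1) and the mean value theorem for $g$,

$$v_j^TD=v_j^T\nabla g(\xi_j)+\phi(x_{j+1})-\phi(x_1)$$

for some $\xi_j\in[x_1,x_{j+1}]$. The new term has modulus at most $2\eta\le2\|V\|\eta/\sigma$, so (3.2) becomes

$$\|D-\nabla g(x_1)\|\le\sqrt N\,\kappa\,(L\sigma+2\eta/\sigma).$$

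The right side tends to zero by (3.4), and so does $\eta_k\le\epsilon_k^2$. Thus $\underline f^k\to g(x^*)$ and $D^k\to\nabla g(x^*)$ along a subsequence on which the vertices tend to $x^*$. Now (3.3) holds with $g(x^*)$ and $\nabla g(x^*)$ in place of $f(x^*)$ and $\nabla f(x^*)$. □

### 3.2. Remarks.

Apart from Assumption 2.1, the proofs use their hypotheses only along one subsequence. Suppose that a subsequence of simplices converges to a noncritical point, and that the smoothness hypotheses and (3.4) hold along it. Then the test fails at all but finitely many indices of that subsequence.

The more general test in [3] is also covered. Replace $\alpha\|D^k\|^2$ by $\Phi(\|D^k\|)$, where $\Phi\ge0$ is nondecreasing and positive on $(0,\infty)$. The two inequalities in (3.3) then force $\Phi(\|D^k\|)\to0$ along the subsequence. So the limit of $D^k$, which is the gradient at $x^*$, is again zero.

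## 4. Examples.

### 4.1. The Simplex Condition.

Any proof of Theorem 3.1 must use the factor $\kappa_k$, even if the simplices come from the Nelder-Mead method. To show this we keep McKinnon's simplices [9] and replace the $x$-dependent term of his objective by an oscillating one. We have not seen this variant elsewhere.

Let

$$\lambda=(1+\sqrt{33})/8\approx0.8431,\qquad \mu=(1-\sqrt{33})/8\approx-0.5931$$

be the roots of $4t^2=t+2$. Define $\tau$ by $\lambda^\tau=|\mu|$. Since $\lambda^3>0.599>|\mu|$, we have $\tau>3$. Therefore

$$f(x,y)=y+y^2+\begin{cases}1000\,|x|^3, & x\le0,\\ -x^\tau\cos(\pi\ln x/\ln\lambda), & x>0,\end{cases}$$

is twice continuously differentiable, and $\nabla f(0,0)=(0,1)^T$.

PROPOSITION 4.1. *Let $0<\alpha\le1/4$. For this $f$, the Nelder-Mead iteration with initial vertices $(0,0)$, $(\lambda,\mu)$, $(1,1)$, run without a stopping rule, satisfies Assumption 2.1 and passes (3.1) at every step. Its simplices converge to the noncritical point $(0,0)$.*

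*Proof.* Put $z_k=(\lambda^k,\mu^k)^T$. Then

$$f(z_k)=\mu^k+\mu^{2k}-(-1)^k|\mu|^k=\mu^{2k}.$$

We claim that the ordered vertices of $S^k$ are $0,z_{k+1},z_k$. This is true for $k=0$. If it is true for $k$, the reflected point is $z_{k+1}-z_k$, whose first coordinate is negative, and

$$f(z_{k+1}-z_k)\ge1000(1-\lambda)^3\lambda^{3k}-(1-\mu)|\mu|^k\ge(3.8-1.6)|\mu|^k>f(z_k).$$

So the inside contraction $z_{k+1}/4+z_k/2=z_{k+2}$ is tried. It is accepted because $f(z_{k+2})<f(z_k)$, which proves the claim. The simplices thus converge to the origin, and $\det V^k=(\lambda\mu)^k(\lambda-\mu)\ne0$.

Since $\mu<\mu^2<\lambda$, we may write $\mu^2=\theta\lambda+(1-\theta)\mu$ with $0<\theta<1$. Substitution in (2.1) shows that

$$D^k=\left(\theta\mu^{2k}/\lambda^k,\ (1-\theta)\mu^k\right)^T.$$

As $|\mu|<\lambda$, this gives $\|D^k\|\le|\mu|^k$. Finally, $\mu^4<1/4$, so

$$\underline f^k-\underline f^{k+1}=\frac{1-\mu^4}{3}\,\mu^{2k}>\frac14\,\mu^{2k}\ge\alpha\|D^k\|^2.\qquad\square$$

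The simplices lie in a bounded convex set, on which $\nabla f$ is Lipschitz continuous. So the only hypothesis of Theorem 3.1 that fails is $\kappa_k\sigma_k\to0$, although $\sigma_k\to0$.

### 4.2. Smoothness and the Size of the Perturbation.

We have made two conventions of [3] precise, and the theorems are false without them. To see this, let $N=1$ and take the disjoint intervals $S^k=[1/k,\ 1/k+k^{-3}]$, $k\ge1$. If $f=1/k$ at both ends of $S^k$, then $D^k=0$, (3.1) holds for every $k$, $\kappa_k\sigma_k\to0$, and $x^*=0$.

First, the gradient must be continuous at $x^*$, as the proof in [3] also requires. Let $f(x)=x$ for $x\le0$. For $x>0$, let $f$ be smooth, nondecreasing, and equal to $1/k$ near $S^k$. Then $L=0$, but $f(x)=x+O(x^2)$ near zero, so $f'(0)=1$.

Second, the essential supremum used in [3] to measure $\phi$ must be read as a bound that holds at the vertices. Let $g(x)=x$, and let $\phi$ equal $-k^{-3}$ at the right end of $S^k$ and vanish elsewhere. Then $\phi=0$ almost everywhere, but $g'(0)=1$. With the ordinary supremum, the hypothesis in [3] implies (3.4).
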